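# Limits of Trajectory Approximation Using Oscillators of Arbitrary Waveform

Claude

*Autonomous unpublished manuscript*

## Abstract

Banks of oscillators with frequencies in a fixed band can approximate any continuous trajectory. We ask how much is gained by choosing the shape of the oscillation freely. If the frequencies are bounded away from zero, no bank of fixed size is universal in $L^1$, whatever the integrable waveforms and however large the mixing coefficients. If the frequencies may approach zero, one oscillator with a suitable smooth waveform is universal. We also find the best rate for $n$ oscillators in a fixed band of positive frequencies, with coefficients of total size at most $\exp(n^2)$. For trajectories with $r$ square-integrable derivatives, the optimal worst-case $L^2$ error has order $(n\log n)^{-r}$, and a single smooth waveform attains it for all $n$ and $r$.

## 1 INTRODUCTION: THE SHAPE OF AN OSCILLATOR

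A neural circuit can generate a complicated trajectory by adding the outputs of simple oscillators. Baldi and Hornik [1] proved that sinusoids with frequencies in any fixed band suffice for all continuous trajectories. They also showed that $n$ slow oscillators of a suitable analytic shape do at least as well as polynomials of degree less than $n$. This leaves open how much better another shape could do. In feed-forward networks, a specially designed activation function makes two units universal on an interval, and one might expect the same of a specially designed oscillator. We show that this is impossible once there is a lowest positive frequency. Unless the coefficients are extremely large, the most one can gain over polynomials is a logarithmic factor, and we construct a waveform that gains it.

We rescale time so that trajectories are defined on $[0,1]$. A *waveform* is a real, locally integrable function of period 1. A *bank* of $n$ oscillators with waveforms $g_1,\dots,g_n$ has output

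$$h(t)=\sum_{l=1}^n\alpha_l\,g_l(\lambda_lt+\varphi_l).\tag{1}$$

The waveforms are fixed in advance. The real coefficients $\alpha_l$, frequencies $\lambda_l>0$ and phases $\varphi_l\in[0,1)$ are fitted to the target. We write $e(x)=e^{2\pi ix}$.

The difficulty with lower bounds is that the terms of Eq. 1 may be huge and almost cancel. Such cancellation drives the construction in [1], and it can magnify arbitrarily faint features of a waveform.

## 2 THREE EARLIER APPROACHES

### 2.1 DESIGNED ACTIVATION FUNCTIONS

Maiorov and Pinkus [9] stored a dense sequence of functions along the graph of one sigmoid, so that networks of fixed size become universal. Guliyev and Ismailov [6] need only two units with fixed weights on an interval. Both constructions reach the stored functions through unbounded thresholds. An oscillator has no such storage, because its phase lies on a circle.

### 2.2 COUNTING APPROACHES

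Networks of fixed size are known not to be universal when the activation is computable by elementary operations [11] or is piecewise Pfaffian [15]. These arguments bound the number of sign patterns or oscillations a network can produce. For general Hölder activations, Li, Shen, Yang and Zhang [7] obtain sharp lower bounds for networks of fixed depth with all parameters bounded. Their bounds tend to zero as the parameter bound grows. Neither method covers arbitrary waveforms with free coefficients.

### 2.3 TRANSLATES OF ONE FUNCTION

Suppose all oscillators have the same frequency and are observed over exactly one period. Fourier series then separate the harmonics. In this setting Maiorov [8], and Dũng and Micchelli [3], place the error for the best waveform between $(n\log n)^{-r}$ and $n^{-r}$, with no restriction on the coefficients. The separation is lost when the frequencies vary or only part of a period is seen.

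The choice of norm also matters. By a theorem of Marcinkiewicz, the difference quotients of one continuous function can approximate every measurable function almost everywhere. Difference quotients cannot do this in $L^p$ for $p\ge1$ (see [5]).

## 3 LOWER BOUNDS AND AN OPTIMAL WAVEFORM

Our first result needs no regularity of the waveforms, no bound on the coefficients and no upper bound on the frequencies.

**Theorem 1** *For every $n\ge1$ and $a>0$ there are an integer $N$ and an $\epsilon>0$ with the following property. For any waveforms $g_1,\dots,g_n$, at least one of the analytic trajectories*

$$f_i(t)=\sum_{k=0}^\infty\frac1{5^{\,i+kN}-t},\qquad i=1,\dots,N,\tag{2}$$

*has $L^1[0,1]$ distance at least $\epsilon$ from every bank with $\lambda_1,\dots,\lambda_n\ge a$.*

The condition on the frequencies cannot be weakened.

**Theorem 2** *If $\Lambda\subset(0,\infty)$ has infimum $0$, there is a $C^\infty$ waveform $g$ such that the functions $\alpha g(\lambda t+\varphi)$ with $\lambda\in\Lambda$ are dense in $C[0,1]$.*

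So a set of positive frequencies admits a universal bank of fixed size if and only if its infimum is zero. In a fixed band of positive frequencies the size must grow, and the next two results say how fast. Throughout, $r\ge1$ is an integer and $H^r$ is the Sobolev space on $[0,1]$.

**Theorem 3** *Let $0<a\le1$ and $M\ge e$, and let $g_1,\dots,g_n$ be waveforms with $\int_0^1|g_l|\le1$. There is a smooth $f$ with $\max_{j\le r}\|f^{(j)}\|_\infty\le1$ such that every bank with all $\lambda_l\ge a$ and $\sum|\alpha_l|\le M$ satisfies*

$$\|f-h\|_{L^1}\ge c_r\,\big[n\log(n+\log M+1/a)\big]^{-r},$$

*where $c_r>0$ depends only on $r$.*

**Theorem 4** *Let $0<a<b$. There is a $C^\infty$ waveform $g$, with $\int_0^1|g|\le1$, such that for all $r\ge1$, $n\ge2$ and real $f$ with $\|f\|_{H^r}\le1$, some bank of $n$ oscillators with waveform $g$ and frequencies in $[a,b]$ satisfies*

$$\|f-h\|_{L^2}\le C\,(n\log n)^{-r},\qquad\sum|\alpha_l|\le e^{Cn\log n},$$

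*where $C$ depends only on $a$, $b$ and $r$.*

Polynomials of degree less than $n$ have worst-case error of order $n^{-r}$ on this class. Theorems 3 and 4 show that the best waveform improves this by exactly the order $(\log n)^r$, for every coefficient budget $\exp(n^\kappa)$ with fixed $\kappa>1$. To gain a power of $n$, the coefficients would have to be at least doubly exponential in a power of $n$.

Theorem 2 is a direct adaptation of the storage idea in [9]. List the polynomials with rational coefficients as $p_1,p_2,\dots$. Choose $\lambda_k\in\Lambda$ below $2^{-k-2}$ and put $\varphi_k=5\cdot2^{-k-2}$. Take a smooth $G_k$ supported in $(2^{-k},2^{1-k})$ with $G_k(\lambda_kt+\varphi_k)=p_k(t)$ on $[0,1]$. Choose $\eta_k>0$ with $\eta_k\|G_k\|_{C^k}\le2^{-k}$. The periodic extension $g$ of $\sum\eta_kG_k$ is smooth, and $p_k(t)=\eta_k^{-1}g(\lambda_kt+\varphi_k)$ on $[0,1]$.

We now prove the other three theorems. Auxiliary notation is local to each subsection.

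### 3.1 NO BANK OF FIXED SIZE IS UNIVERSAL

The plan is to eliminate the waveforms. Any $n+1$ banks with nearby parameters satisfy an exact linear relation of bounded length. Functions close to those in Eq. 2 satisfy no such relation.

Identify an increasing affine map $w$ with the operator $h\mapsto h\circ w$. These operators form a group $G$. Its commutators are translations, so $G$ is metabelian. Let $\mathbb R[G]$ be the algebra of formal finite linear combinations of elements of $G$. It acts on functions on the real line. The following is a uniform version of Tamari's counting argument [13].

**Lemma 1** *For all $n$ and $s$ there is an $L$ with the following property. Let $\mu_{il}\in\mathbb R[G]$, for $0\le i\le n$ and $1\le l\le n$, be supported in a set $E$ of at most $s$ elements. Then there are $\nu_0,\dots,\nu_n\in\mathbb R[G]$, not all zero and supported on products of at most $L$ elements of $E\cup E^{-1}$, such that $\sum_i\nu_i\mu_{il}=0$ for every $l$.*

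The free metabelian group on generators $\gamma_1,\dots,\gamma_s$ is solvable, hence amenable. By Følner's criterion it has a finite subset $\Phi$ with $\sum_j|\Phi\gamma_j\triangle\Phi|<|\Phi|/n$. Let $L$ be the largest word length in $\Phi$.

Map this group to $G$ by sending the generators onto $E$, and any spare ones to the identity. Let $p(w)$ count the elements of $\Phi$ sent to $w$. Then

$$\sum_{u\in E}\sum_w|p(wu^{-1})-p(w)|<\frac1n\sum_wp(w).$$

Both sides are sums of the corresponding quantities for the level sets $\{p\ge j\}$, $j\ge1$. Hence some level set $A$ satisfies $\sum_{u\in E}|Au\triangle A|<|A|/n$, and so $n|AE|<(n+1)|A|$. For $\nu_i$ supported in $A$, the required identities are $n|AE|$ homogeneous linear equations in $(n+1)|A|$ unknowns. They have a nonzero solution. ∎

Let $W$ be the set of maps $w(t)=pt+q$ with $|w(t)-t|\le1/4$ on $[0,1]$. It is a parallelogram in the $(p,q)$ plane, and $1/2\le p\le3/2$ on it.

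**Lemma 2** *For all $K$ and $N$ there is an $\epsilon>0$ with the following property. Suppose that $\|h_i-f_i\|_{L^1[0,1]}<\epsilon$ for $1\le i\le N$, that each $\nu_i$ is supported on at most $K$ points of $W$, and that $\sum_i\nu_ih_i=0$ almost everywhere on $[1/4,3/4]$. Then every $\nu_i$ is zero.*

Otherwise there is a sequence of counterexamples with $h_i\to f_i$ in $L^1$. Regard the $\nu_i$ as measures on the plane. Polynomials of degree less than $K$ interpolate arbitrary data at $K$ points. We can therefore scale each counterexample so that the largest of the numbers $|\nu_i(p^\alpha q^\beta)|$ with $\alpha+\beta<K$ equals 1.

By Kergin interpolation [10], a smooth function $F$ agrees at any $K$ points of $W$ with a polynomial of degree less than $K$ whose coefficients are at most $C_K\|F\|_{C^K(W)}$. The constant does not depend on the points. Thus $|\nu_i(F)|\le C'_K\|F\|_{C^K(W)}$ along the sequence.

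Pass to a subsequence along which the support points converge and each $\nu_i$ converges to a distribution $\nu_i^*$. By the normalization, the limits are not all zero. They have finite support, so they are finite combinations of derivatives of point masses in $W$.

For smooth $\psi$ supported in $(1/4,3/4)$ and $(p,q)\in W$, put

$$F_h(p,q)=\int h(pt+q)\psi(t)\,dt=\frac1p\int_0^1h(x)\,\psi\Big(\frac{x-q}p\Big)dx.$$

The second form gives $\|F_h\|_{C^K(W)}\le C_\psi\|h\|_{L^1[0,1]}$. So the relations $\sum_i\nu_i(F_{h_i})=0$ pass to the limit, and $\sum_i\nu_i^*(F_{f_i})=0$ for every $\psi$. Since $\partial_p^\alpha\partial_q^\beta f(pt+q)=t^\alpha f^{(\alpha+\beta)}(pt+q)$, we obtain a finite relation

$$\sum_{i,w,m}P_{i,w,m}(t)\,f_i^{(m)}(w(t))=0\tag{3}$$

with $w\in W$ and polynomials $P_{i,w,m}$ that are not all zero. The $f_i$ are meromorphic, so Eq. 3 holds throughout the complex plane.

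Fix a pair $(i,w)$ that occurs with a nonzero polynomial, and take the largest such $m$. The function $f_i\circ w$ has simple poles at $z_k=w^{-1}(5^{i+kN})$. We claim that for large $k$ no other pair $(i',w')$ contributes a pole at $z_k$. The ratio $w'(z_k)/w(z_k)$ tends to a limit in $[1/3,3]$. So for large $k$, $w'(z_k)$ can be a power of 5 only if it equals $w(z_k)$. A pole then requires $i'=i$, and for $w'\ne w$ the equality holds for at most one $k$.

The coefficient of $(t-z_k)^{-m-1}$ in Eq. 3 now gives $P_{i,w,m}(z_k)=0$ for all large $k$, a contradiction. ∎

To prove Theorem 1, take $L$ from Lemma 1 with $s=n(n+1)2^n$. Call a map *small* if it, or its inverse, moves each point of $[0,1]$ by at most $\delta$. Choose $\delta>0$ so that all products of at most $(L+1)(n+1)$ small maps lie in $W$.

Divide the parameter set $\{\lambda\ge a,\ 0\le\varphi<1\}$ into one *fast* cell, where $\lambda>1/\delta$, and finitely many cells with sides at most $a\delta/2$. Let $Z$ be the total number of cells. Put $N=nZ^n+1$ and $K=2^n(2s+1)^L$, and take $\epsilon$ from Lemma 2. None of these choices involves the waveforms.

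Suppose each $f_i$ is at distance less than $\epsilon$ from a bank $h_i$, with parameters $\alpha_{il},\lambda_{il},\varphi_{il}$. By the pigeonhole principle, there are $n+1$ of these banks whose $l$-th oscillators lie in a common cell, for every $l$. We keep only these banks.

If the cell of $l$ is not fast, fix a point $(\lambda,\varphi)$ in it and put $u_l(t)=g_l(\lambda t+\varphi)$. The $l$-th oscillator of $h_i$ is then $u_l\circ w_{il}$, where the map $w_{il}(t)=(\lambda_{il}t+\varphi_{il}-\varphi)/\lambda$ is small.

If the cell is fast, the translation $\tau_{il}$ by $1/\lambda_{il}$ is small and fixes that oscillator. Translations commute, so $D_i=\prod_{l\text{ fast}}(\tau_{il}-1)$ removes all the fast terms of $h_i$. Thus

$$D_ih_i=\sum_{l\text{ not fast}}\mu_{il}u_l,\qquad\mu_{il}=\alpha_{il}D_iw_{il}.$$

Set $\mu_{il}=0$ for fast $l$. Together the $\mu_{il}$ involve at most $s$ group elements, each a product of at most $n+1$ small maps. Lemma 1 provides $\nu_i$, not all zero, with

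$$\sum_i(\nu_iD_i)\,h_i=0.$$

If $\nu\ne0$ and $\tau$ is a nontrivial translation, then $\nu\tau\ne\nu$, because the support of $\nu$ is finite. Hence the $\nu_iD_i$ are not all zero. Each is supported on at most $K$ points of $W$. This contradicts Lemma 2 and proves Theorem 1. ∎

Periodicity served only to bound the phases and remove the fast terms. The same proof therefore applies to one-hidden-layer networks with arbitrary locally integrable activations, inner weights in $[a,b]\subset(0,\infty)$ and thresholds in a fixed bounded interval. In particular, the unbounded thresholds in [6] are necessary.

### 3.2 THE LOWER BOUND ON THE RATE

For Theorem 3 we count sign patterns, as in [8, 14]. Warren's theorem [14] implies that, for $d$ real polynomials $P_j$ of degree at most $\Delta$ in $v\le d$ variables, the vector of truth values of $P_j(x)>0$ takes at most $(4e\Delta d/v)^v$ values. We apply it to local averages of a bank.

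Put $R=n+\log M+1/a$ and $d=\lceil An\log R\rceil$, where $A$ is a large constant depending on $r$. Fix a smooth $\beta\ge0$, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. For $\sigma\in\{\pm1\}^d$, let

$$f_\sigma(t)=\gamma\sum_{j=1}^d\sigma_j\,\beta(dt-j+1),\qquad\gamma=c\,d^{-r}.$$

For small $c=c(r)$, these functions obey the required derivative bounds.

Let $m=d\lceil R\rceil$. Convolve a uniform density of width $1/(4d)$ with $m$ uniform densities of width $1/(4dm)$. Place the result on the middle half of the $j$-th interval of length $1/d$, and call it $\psi_j$. Then $0\le\psi_j\le4d$ and $\int f_\sigma\psi_j=\gamma\sigma_j$. The transform $\Psi_j(\xi)=\int e(\xi t)\psi_j(t)\,dt$ satisfies $|\Psi_j(\xi)|\le(2dm/|\xi|)^m$. Passing to the limit in Fejér means gives the absolutely convergent expansion

$$\int h\psi_j=\sum_l\alpha_l\sum_{k\in\mathbb Z}\hat g_l(k)\,e(k\varphi_l)\,\Psi_j(k\lambda_l),\qquad|\hat g_l(k)|\le1.\tag{4}$$

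Put $D=4dm$ and $J=\lceil D/a\rceil$. If $\lambda_l>D$, keep only the term $k=0$. Otherwise keep the terms with $|k|\le J$. In both cases the inner sum changes by at most $2J2^{-m}$.

The retained terms have $|k\lambda_l|\le JD$. In them, replace $\Psi_j$ by its Taylor polynomial of degree $40JD$. Since $|\Psi_j^{(q)}|\le(2\pi)^q$ for all $q$, each term changes by at most $2^{-m}$. The total change in Eq. 4 is at most

$$5JM2^{-m}\le45\,d^2R^2e^R2^{-dR}\le\gamma/2$$

when $A$ is large.

What remains is a real polynomial $P_j$ of degree $O(d^4R^3)$ in $4n+1$ variables. These are $\alpha_l$, $\lambda_l$, $\cos2\pi\varphi_l$ and $\sin2\pi\varphi_l$, and one variable for the total mean of the oscillators with $\lambda_l>D$, whose own $\alpha_l$ are set to zero. The polynomials do not depend on the parameters of the bank. For large $A$, they have at most $\exp(O(n\log(dR)))\le e^{d/10}$ sign patterns, counting zero as negative.

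A Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points. So some $\sigma$ differs from every one of these patterns in more than $d/4$ places. At each such place $j$ we have $|\int(f_\sigma-h)\psi_j|\ge\gamma/2$, and the $j$-th interval contributes at least $\gamma/(8d)$ to $\|f_\sigma-h\|_{L^1}$. The total is at least $\gamma/32$, which proves Theorem 3. ∎

Sinusoids do not attain this bound. A nonzero bank of $n$ sinusoids with frequencies at most $b$ has at most $2n+2b$ zeros in $[0,1]$ [12, Part III]. Alternating signs $\sigma_j$, with $d=8\lceil n+b\rceil$, then force an error of order $n^{-r}$.

### 3.3 A WAVEFORM THAT ATTAINS THE BOUND

The waveform will consist of groups of harmonics, arranged in levels. Three oscillators isolate one level, up to terms that are negligible or cheap to cancel. At frequency about $F$, the ternary digits of a single phase then steer about $\log F$ sets of harmonics at once. This produces the logarithmic gain.

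Below, $c$ and $C$ are positive constants depending only on $a$, $b$ and $r$. The waveform itself does not depend on $r$.

**The waveform.** By shrinking the band, assume $b=a\rho^3$ with $1<\rho\le2$. For $m\ge m_0$, with $m_0$ large, let $F_m=\rho^m$ and $k_m=\lfloor(\log F_m)/10\rfloor$, and let $P_m$ be the $m$-th prime. Call an integer $x\in[F_m,\rho F_m]$ *admissible* for level $m$ if

$$2\mid x,\qquad x\equiv1\pmod{P_m},\qquad P_j\mid x\quad\text{for }m<j\le m+\sqrt m.\tag{5}$$

These conditions, together with a prescribed residue modulo $3^{k_m}$, define a single residue class. Its modulus is $Q_m=3^{k_m}e^{O(\sqrt m\log m)}\le F_m^{1/4}$. When the level is fixed we write $F$, $k$ and $Q$.

**Lemma 3** *For each $0\le j<k$ there is a set $S^j$ of $B=k^3$ admissible integers, all congruent to $3^j$ modulo $3^k$, in which $x_1+x_2=x_3+x_4$ has only trivial solutions, and for which*

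$$\Big|\frac1B\sum_{x\in S^j}(x/F)^{i\tau}\Big|\le\frac C{1+|\tau|}+\frac C{\sqrt k}\qquad(|\tau|\le kF).\tag{6}$$

The candidates form an arithmetic progression with $H\asymp F/Q\ge F^{3/4}$ terms. Consider first the mean of $(x/F)^{i\tau}$ over the whole progression. For $|\tau|\le k^2$, comparison with an integral bounds it by $C/(1+|\tau|)+Ck^2/H$.

For larger $\tau$ we use van der Corput's test [4, Theorem 2.2]: if $|\theta''|\asymp\mu$ on an interval of length $H$, then $|\sum e(\theta(y))|\le C(H\mu^{1/2}+\mu^{-1/2})$, the sum being over its integer points. Here $\mu=|\tau|/H^2$. So for $k^2\le|\tau|\le kF$, the mean is at most $C(|\tau|^{1/2}/H+|\tau|^{-1/2})\le C/k$.

Now draw $B$ candidates independently and uniformly. A repetition or a nontrivial additive relation has probability $O(B^4/H)$. By Hoeffding's inequality, at a given $\tau$ the sample mean deviates from the full mean by more than $k^{-1/2}$ with probability at most $4e^{-ck^2}$. Both means are 1-Lipschitz in $\tau$, and a grid of spacing $1/k$ in $[-kF,kF]$ has $e^{O(k)}$ points. A union bound finishes the proof. ∎

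For even $m$, let $S_m$ be the union of these $k$ disjoint sets. For odd $m$, let $S_m$ consist of one admissible integer. Define

$$G_m(t)=|S_m|^{-1/2}\sum_{x\in S_m}e(xt),\qquad g(t)=\cos2\pi t+\sum_{m\ge m_0}e^{-m^3}\operatorname{Re}G_m(t).\tag{7}$$

Then $g$ is $C^\infty$, and $\int_0^1|g|\le1$ for large $m_0$. An *atom* of level $m$ is a function $G_m(\lambda t+\varphi)$ with $\lambda\in[a,b]$. We first approximate by atoms, and afterwards build the atoms from oscillators.

**Correlation with an atom.** Put $I_m=[a\rho F_m,a\rho^3F_m]$ and $J_m=I_{m-1}\cup I_{m+1}$. The intervals $I_m$ with $m$ even cover all large frequencies. For every $x\in S_m$ we have $I_m\subset[ax,bx]\subset J_m$.

**Lemma 4** *Let $m>m_0$ be even, and let $V$ be a smooth complex function with $\int_{J_m}(|V|^2+|V'|^2)\le1$ and $\int_{I_m}|V|^2\ge\delta^2$. Then for some $m'\in\{m-1,m,m+1\}$, some $\lambda\in[a,b]$ and some $\varphi$,*

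$$|S_{m'}|^{-1/2}\Big|\sum_{x\in S_{m'}}e(x\varphi)V(\lambda x)\Big|\ge c\,\delta^3\sqrt{k/F}.$$

If $|V|^2\ge k/F$ somewhere in $J_m$, the single harmonic of level $m-1$ or $m+1$ suffices. So assume $|V|^2<k/F$ on $J_m$.

Fix a smooth cutoff $0\le\chi\le1$, equal to 1 on $[\log(a\rho),\log(a\rho^3)]$ and supported in $[\log a,\log(a\rho^4)]$. The function $u(y)=F\chi(y)|V(Fe^y)|^2$ satisfies

$$0\le u\le k,\qquad\int u\le C,\qquad\int|u'|^2\le CkF^2.$$

Let $U_j(y)=B^{-1}\sum_{x\in S^j}u(y+\log(x/F))$ and $Y=[\log a,\log b]$. Since $I_m\subset[ax,bx]$, we have $\int_YU_j\ge c\delta^2$. The Fourier transform of $U_j$ is that of $u$ multiplied by the mean in Eq. 6. Splitting Plancherel's formula at $|\tau|=kF$ gives

$$\int U_j^2\le C\|u\|_1^2+\frac Ck\|u\|_2^2+\frac{\|u'\|_2^2}{(kF)^2}\le C.$$

By Hölder's inequality, $\int_YU_j\le(\int_YU_j^{1/2})^{2/3}(\int U_j^2)^{1/3}$, so $\int_YU_j^{1/2}\ge c\delta^3$. We can therefore fix $\lambda=e^y\in[a,b]$ with $\sum_jU_j(y)^{1/2}\ge c\delta^3k$.

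Put $p_j(\varphi)=\sum_{x\in S^j}V(\lambda x)e(x\varphi)$, so that $\|p_j\|_2^2\ge BU_j(y)/F$. The additive property of $S^j$ gives $\|p_j\|_4^4\le2\|p_j\|_2^4$, and hence $\|p_j\|_1\ge\|p_j\|_2/\sqrt2$. Thus some $\varphi_0$ satisfies

$$\sum_j|p_j(\varphi_0)|\ge c\,\delta^3k\sqrt{B/F}.$$

We align these terms with a Riesz product, as in the theory of lacunary series [16]. For an integer $z$, we have $p_j(\varphi_0+z3^{-k})=e(3^{j-k}z)\,p_j(\varphi_0)$. Let

$$\Pi(z)=\prod_{j=0}^{k-1}\Big(1+\cos\big(2\pi3^{j-k}z+\arg p_j(\varphi_0)\big)\Big)\ge0.$$

Balanced ternary expansions are unique modulo $3^k$. So as $z$ ranges over the residues modulo $3^k$, the mean of $\Pi$ is 1, and the mean of $\Pi(z)\sum_jp_j(\varphi_0+z3^{-k})$ is $\frac12\sum_j|p_j(\varphi_0)|$. Some phase therefore has $|\sum_jp_j(\varphi)|\ge c\delta^3k\sqrt{B/F}$. Dividing by $|S_m|^{1/2}=\sqrt{kB}$ proves the lemma. ∎

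**Approximation by atoms.** Let $n$ be large, and put $s=r+1$, $q=\lfloor n/4\rfloor$ and $\Omega_0=q/100$. A function is *low-pass of mass $\mu$* if it equals $\operatorname{Re}\int e(\xi t)\,d\nu(\xi)$ for a complex measure $\nu$ on $[-\Omega_0,\Omega_0]$ of total variation at most $\mu$. On $H^s$ we use the Hilbert norms

$$\|u\|_\Omega^2=\|u\|_{L^2}^2+\Omega^{-2s}\|u^{(s)}\|_{L^2}^2.$$

**Lemma 5** *There is a constant $C_0$ such that the following holds for each $K\ge2$, all sufficiently large $n$, and $\Omega_0\le\Omega\le(n\log n)/K$. Every real $u$ with $\|u\|_\Omega\le1$ can be written as*

$$u=\ell+\operatorname{Re}\sum_jz_jA_j+w,\qquad\|w\|_{K\Omega}\le C_0K^{-s},\qquad\sum|z_j|\le n.$$

*Here $\ell$ is low-pass of mass $n$, and the $A_j$ are at most $C_K\Omega/\log n$ atoms, from levels with $cn\le F_m\le Cn\log n$.*

Extend $u$ to the line by an operator bounded on both $L^2$ and $H^s$. Then $\int(1+|\xi/\Omega|^{2s})|\hat u|^2\le C$. The frequencies $|\xi|\le\Omega_0$ form $\ell$. The frequencies $|\xi|>K\Omega$ contribute at most $CK^{-s}$ in the norm $\|\cdot\|_{K\Omega}$. The rest is $2\operatorname{Re}\sum u_m$, where

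$$u_m(t)=\int_{I_m\cap[\Omega_0,K\Omega]}\hat u(\xi)e(\xi t)\,d\xi$$

and $m$ runs over the even levels for which the intersection is nonempty.

Let $v$ be a complex linear functional of norm at most 1 for $\|\cdot\|_{K\Omega}$, and put $V(\xi)=v(e(\xi\,\cdot))$. If $\omega\in L^2(J_m)$, then $\int\omega(\xi)e(\xi t)\,d\xi$ and its product with $t$ both have norm at most $C\|\omega\|_2$. By duality, $\int_{J_m}(|V|^2+|V'|^2)\le C$. Also $|v(u_m)|\le C\|V\|_{L^2(I_m)}\le C$.

Given $\delta>0$, either $\|V\|_{L^2(I_m)}\le C\delta$, or Lemma 4 applies to a constant multiple of $V$. In both cases

$$|v(u_m)|\le C\delta+\Gamma\sup_A|v(A)|,\qquad\Gamma=C\delta^{-3}\sqrt{F_m/k_m},$$

where $A$ runs over the atoms of levels $m-1$, $m$ and $m+1$. By the Hahn–Banach theorem, $u_m$ is within $C\delta$ of the convex hull of the functions $zA$ with $|z|\le\Gamma$.

Maurey's lemma (see [2]) states that, in a Hilbert space, a convex combination of vectors of norm at most $R$ is within $R/\sqrt p$ of an average of $p$ of them. Our atoms have norm at most $C$. Hence $\lceil\Gamma^2/\delta^2\rceil$ atoms, with coefficients of total size at most $\Gamma$, approximate $u_m$ within $C\delta$.

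At level $m$, take $\delta=K^{-s}(F_m/(K\Omega))^{1/16}$. The errors form a geometric series with sum at most $CK^{-s}$. Since $k_m\ge c\log n$, level $m$ uses at most $1+C_K\sqrt{F_m\Omega}/\log n$ atoms, and these numbers sum to at most $C_K\Omega/\log n$. The coefficients sum to at most $C_K\sqrt\Omega\le n$. ∎

Fix $K=\max(2,2C_0)$ and put $\Omega_j=K^j\Omega_0$. Extend the target $f$ to the line and write $f=\sum_{j\ge0}f_j$, where $f_0$ has spectrum in $|\xi|\le\Omega_0$ and $f_j$ has spectrum in $\Omega_{j-1}<|\xi|\le\Omega_j$. Then $f_0$ is low-pass of mass $C$, and $\|f_j\|_{\Omega_j}\le C\Omega_j^{-r}$ for $j\ge1$.

Start with $w_1=0$. At stage $j\ge1$, apply Lemma 5 to $f_j+w_j$, suitably scaled, with $\Omega=\Omega_j$, and call the remainder $w_{j+1}$. Since $s=r+1$,

$$\Omega_{j+1}^r\|w_{j+1}\|_{\Omega_{j+1}}\le\tfrac12\big(C+\Omega_j^r\|w_j\|_{\Omega_j}\big).$$

So $\|w_j\|_{\Omega_j}\le C\Omega_j^{-r}$ at every stage. After $J$ stages the $L^2$ error is at most $C\Omega_J^{-r}$, and at most $C\Omega_J/\log n$ atoms have been used.

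Stop at the last $J$ with $\Omega_J\le c\,n\log n$, for a small enough $c$. We have then approximated $f$ within $C(n\log n)^{-r}$ by a low-pass function of mass $Cn$ plus at most $n/6$ terms $\operatorname{Re}z_jA_j$. Their coefficients satisfy $\sum|z_j|\le Cn$, and their levels satisfy $m\asymp\log n$.

**From atoms to oscillators.** Consider a term $\operatorname{Re}zG_m(\theta)$, with $\theta=\lambda t+\varphi$. Choose real $y_1,y_2$ with $\sum_{j=1}^2y_j(e(j/P_m)-1)=z$. The determinant of this real system is at least $cP_m^{-3}$, so $|y_j|\le CP_m^3|z|$. The function

$$e^{m^3}\sum_{j=1}^2y_j\big[g(\theta+j/P_m)-g(\theta)\big]$$

is a bank of three oscillators. By Eqs. 5 and 7, it splits as follows.

- Level $m$ contributes exactly $\operatorname{Re}zG_m(\theta)$.
- The levels $m'$ with $m-\sqrt m/2\le m'<m$ cancel, because their harmonics are divisible by $P_m$.
- The levels above $m$ contribute at most $C|z|e^{-m^2}$ uniformly.
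- The remaining levels and the cosine have frequencies at most $CF_m\rho^{-\sqrt m/2}=o(n)$. They form a low-pass function of mass $|z|e^{O(\log^3n)}$.

The uniform errors add up to at most $Cne^{-c\log^2n}$. So $f$ is within $C(n\log n)^{-r}$ of a bank of at most $n/2$ oscillators plus one low-pass function of mass $e^{O(\log^3n)}$.

To produce this function we use a variant of the interpolation argument in [1]. Take $q$ equally spaced frequencies $\lambda_j\in[a,b]$, with Lagrange basis polynomials $L_j$. For $|\xi|\le\Omega_0$, $0\le t\le1$ and large $n$, the interpolation remainder formula gives

$$\Big|e(\xi t)-\sum_{j=1}^qL_j(\xi)e(\lambda_jt)\Big|\le\frac{(2\pi q/50)^q}{q!}\le e^{-q}.$$

Moreover $\sum_j|L_j(\xi)|\le e^{Cq\log q}$. Integrating in $\xi$, we approximate the low-pass function by $q$ sinusoids with frequencies in $[a,b]$, with error $e^{-q+O(\log^3n)}$.

All harmonics of $g$ except the first are even, so $g(\theta)-g(\theta+1/2)=2\cos2\pi\theta$. Each sinusoid therefore costs two oscillators. The whole bank has at most $n/2+2q\le n$ oscillators, and its coefficients sum to at most $e^{Cn\log n}$. For the finitely many remaining $n$, take $h=0$ and enlarge $C$. This proves Theorem 4. ∎

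## 4 CONCLUSION

What can be gained from the shape of an oscillator depends on the lowest available frequency. Arbitrarily slow oscillators can read stored trajectories from a waveform, and one of them is enough. With a positive lowest frequency, every bank of fixed size misses one of finitely many explicit trajectories. Within a fixed band, and with coefficients up to $\exp(n^\kappa)$ for fixed $\kappa>1$, the best waveform makes $n$ oscillators as effective on Sobolev classes as polynomials of degree about $n\log n$.

Several questions remain. The $\epsilon$ in Theorem 1 comes from a compactness argument, so we have no explicit rate for unrestricted coefficients. Does Theorem 3 hold without the term $\log M$? Theorem 4 concerns the mean-square error, and its waveform is smooth but not analytic. Can the same rate be reached in the uniform norm, or by an analytic waveform? Finally, can the limit cycle of a small neural circuit have a shape that achieves any part of the logarithmic gain?
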